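# The Range of Wasserstein-Fisher-Rao Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-Fisher-Rao (WFR) geodesics never carry mass farther than $\pi/2$. We determine the corresponding distances for cubic splines. We first relax the spline energy at the vertex of the cone and prove that minimizers exist. We then show that a particle which survives from one knot to the next travels at most $5\pi/2$, and that with $n+1$ knots, populations more than $(n-\frac12)\pi$ apart do not interact. For equally spaced knots, the interaction at distance $D$ decays like $(2-\sqrt3)^{D/\pi}$, uniformly in $n$. The two distances and the decay rate are sharp in every dimension.

## 1 Introduction

Suppose that a population is recorded at times $t_0<\dots<t_n$ as finite measures $\mu_0,\dots,\mu_n$ on $\mathbb R^d$, and that we fit a smooth curve through the records. How far can this curve carry mass? In trajectory inference (Schiebinger et al., 2019), the answer decides which cells can be ancestors of which, and whether distant subpopulations can be treated separately.

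For geodesics the answer is known. The WFR distance (Kondratyev et al., 2016; Chizat et al., 2018; Liero et al., 2018) is a transport distance on the cone $\mathfrak C$. This is $\mathbb R^d\times[0,\infty)$ with $\mathbb R^d\times\{0\}$ collapsed to a vertex $\mathfrak o$, and with metric $r^2|dx|^2+dr^2$. The point $(x,r)$ represents the measure $r^2\delta_x$.

**Theorem 1** (Liero et al., 2016; Chizat et al., 2018). *For $a,b\ge0$,*
$$\operatorname{WFR}(a^2\delta_x,b^2\delta_y)^2=a^2+b^2-2ab\cos\left(|x-y|\wedge\tfrac\pi2\right).$$

Beyond $\pi/2$, one travelling particle costs more than two particles, of which one dies while the other is born.

Clancy and Suárez (2022) extended the path splines of Chen et al. (2018) and Benamou et al. (2019) to this geometry. Away from the vertex, a path $z=(x,r)$ has covariant acceleration of size
$$|\ddot z|^2=\left(\ddot r-r|\dot x|^2\right)^2+r^{-2}|\dot\ell|^2,\qquad \ell=r^2\dot x. \tag{1}$$
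With $\mathcal A(z)=\int|\ddot z|^2\,dt$, a *$P$-spline* is a measure $P$ on paths that solves
$$V(\mu_0,\dots,\mu_n)=\inf_P\int\mathcal A\,dP\quad\text{s.t.}\quad\int r(t_j)^2\delta_{x(t_j)}\,dP=\mu_j,\quad j=0,\dots,n. \tag{2}$$

Their practical algorithm, modelled on Chewi et al. (2021), uses pairwise WFR couplings and so inherits the cutoff $\pi/2$. The later work of Saidi et al. (2026) on the covariant derivative assumes a diameter below $\pi/2$. To our knowledge, no range has been established for (2) itself, and neither has the existence of minimizers. Existence is not automatic, since it can fail even for splines on a complete manifold (Heeren et al., 2019).

We will 1) specify how a path may pass through the vertex, and prove existence; 2) bound the distance travelled by optimal particles, and deduce when distant populations decouple; and 3) solve two examples exactly, to show that the bounds are sharp. Testing optimality by splitting a particle is an idea from the first-order theory (Liero et al., 2016), also used for barycenters (Friesecke et al., 2021). The new step is to reduce the second-order comparison, in any dimension, to an inequality for real functions with three zeros.

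Throughout, $n\ge2$ and $I=[t_0,t_n]$. We allow $P$ to be any finite measure. Rescaling $r$ turns it into a probability measure with the same cost and constraints.

## 2 Paths Through the Vertex

In this section, we make the path space in (2) precise and compare its elements with plane curves.

### 2.1 The Path Space

A cone geodesic that narrowly misses the vertex moves by almost $\pi$ in a very short time. This suggests the following definition. Let $\Omega$ be the set of continuous paths $z=(x,r)\colon I\to\mathfrak C$ with three properties.

- **(V1)** On $\{r>0\}$, both $x$ and $r$ are locally $H^2$, and $\mathcal A(z):=\int_{\{r>0\}}|\ddot z|^2\,dt<\infty$.
- **(V2)** The speed $\sigma=(\dot r^2+r^2|\dot x|^2)^{1/2}$ extends to a continuous function on $I$ that vanishes at every non-isolated zero of $r$.
- **(V3)** If $r(\tau)=0<\sigma(\tau)$ at an interior time $\tau$, then $|x(\tau+)-x(\tau-)|=\pi$.

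A zero of $r$ is a *crossing* if $\sigma>0$ there, and a *rest point* otherwise. At a rest point a path can be cut at no cost into two paths, each continued by $\mathfrak o$. We therefore regard a rest point as the end of a particle's life. We set $\mathcal A=+\infty$ outside $\Omega$. Theorem 2 below shows that these conventions are exactly the ones obtained by relaxation.

### 2.2 Straightening

On each maximal interval without rest points, let $s$ be an arc length function of $x$, increasing by $\pi$ at each crossing. The *straightening* of $z$ is the plane curve $\gamma=re^{is}$, with $\gamma=0$ wherever $r=0$.

**Lemma 1.** *If $z\in\Omega$, then $\gamma\in H^2(I;\mathbb C)$, $|\dot\gamma|=\sigma$, and $|\ddot\gamma|\le|\ddot z|$ almost everywhere on $\{r>0\}$.*

*Proof.* On $\{r>0\}$ we have $\dot\gamma=(\dot r+ir|\dot x|)e^{is}$ and
$$\ddot\gamma=\left(\ddot r-r|\dot x|^2+\frac ir\,\frac{d|\ell|}{dt}\right)e^{is}.$$
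Since $\left|\frac d{dt}|\ell|\right|\le|\dot\ell|$, the inequality follows from (1).

Hence $\dot\gamma$ has one-sided limits at a crossing $\tau$, and they are nonzero. The same is true of $\gamma(t)/(t-\tau)$. It follows that $s$, and therefore $x$, has finite one-sided limits; this uses only (V1) and (V2). We get $\dot\gamma(\tau\pm)=\pm\sigma(\tau)e^{is(\tau\pm)}$, and the two values agree because $s$ jumps by $\pi$.

Finally, $\gamma$ and $\dot\gamma$ extend continuously by zero to the closed set of rest points, and have square-integrable derivatives off that set. Both are therefore in $H^1(I)$. ∎

Conversely, let $\zeta$ be a $C^1$ piecewise cubic plane curve, or an $H^2$ plane curve without zeros. Choose an argument $\vartheta$ that is continuous where $\zeta\ne0$ and increases by $\pi$ across each simple zero. For $x_*\in\mathbb R^d$ and a unit vector $u$, the *lift* $(x_*+\vartheta u,|\zeta|)$ belongs to $\Omega$ and has action $\int|\ddot\zeta|^2$.

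Let $L_j$ be the real natural cubic spline with $L_j(t_k)=\delta_{jk}$, and put $Q_{jk}=\int_I\ddot L_j\ddot L_k$. Natural splines minimize $\int|\ddot\gamma|^2$ for given knot values, so
$$\mathcal A(z)\ge\sum_{j,k}Q_{jk}\operatorname{Re}\left(\gamma(t_j)\overline{\gamma(t_k)}\right). \tag{3}$$
In particular, a path with radius $a$ at $t_j$ and radius $0$ at all other knots costs at least $Q_{jj}a^2$. A lift of $aL_j$ attains this cost.

### 2.3 Existence

**Theorem 2.** *For uniform convergence, $\mathcal A$ is the lower semicontinuous envelope of its restriction to paths that avoid the vertex. For all finite measures $\mu_0,\dots,\mu_n$, the infimum in (2) is finite and attained.*

*Proof.* See Appendix A. ∎

## 3 The Range of a $P$-Spline

In this section, we state the upper bounds, first for one particle and then for whole populations.

### 3.1 A Single Particle

A particle may have zero mass at a knot without dying, because it may be crossing the vertex at that moment. Accordingly, a *flight* of $z$ is a pair $j<k$ such that $r$ is positive at $t_j$ and $t_k$, vanishes at all knots in between, and has no rest point in $[t_j,t_k]$. Its *length* is $s(t_k)-s(t_j)$, which is at least $|x(t_k)-x(t_j)|$.

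**Theorem 3.** *Let $P$ be a $P$-spline. For $P$-almost every path, every flight $(j,k)$ has length at most*
$$\left(k-j+\tfrac32-\chi\right)\pi,\qquad \chi=\mathbf 1_{\{j=0\}}+\mathbf 1_{\{k=n\}}. \tag{4}$$
*In particular, a flight between consecutive knots has length at most $5\pi/2$, and no flight is longer than $(n-\frac12)\pi$.*

*Proof.* See Appendix B. ∎

The bound does not depend on the dimension, the masses or the spacing of the knots. To see where it comes from, consider a plane curve that turns by more than $(N-\frac12)\pi$ about the origin. In a suitable orthonormal frame, both of its coordinates vanish at least $N$ times. For the first-order energy, one zero is enough to split a real function profitably into a dying part and a newborn part. This gives $\pi/2$. For the second-order energy three zeros are enough, and this gives $5\pi/2$.

### 3.2 Distant Populations

Let $\boldsymbol\mu'=(\mu_j')_j$ and $\boldsymbol\mu''=(\mu_j'')_j$ be two sets of data. Superposing their splines shows that the *interaction*
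$$\Delta=V(\boldsymbol\mu')+V(\boldsymbol\mu'')-V(\boldsymbol\mu'+\boldsymbol\mu'')$$
is nonnegative. It vanishes exactly when the superposition is a spline for the combined data.

**Theorem 4.** *Suppose that all $\mu_j'$ are concentrated on $S'$ and all $\mu_j''$ on $S''$, where $S',S''$ are Borel sets at distance $D>0$.*

1. *If $D>(n-\frac12)\pi$, then $\Delta=0$.*
2. *If the knots have constant spacing $h$, then*
$$\Delta\le C\,h^{-3}M\,(2-\sqrt3)^{D/\pi},\qquad M=\sum_{j}(\mu_j'+\mu_j'')(\mathbb R^d),$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix C. ∎

These results concern $P$-splines, and we make no claim about the intrinsic $E$-splines of Clancy and Suárez (2022). We also leave open whether (4) holds for particles with positive mass at the intermediate knots. For those, Theorem 3 gives only the sum of the bounds for the successive flights.

## 4 Examples

In this section, we solve two instances of (2). Both work in every dimension $d\ge1$.

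### 4.1 Two Distant Masses

The first example is a second-order counterpart of Theorem 1.

**Proposition 1.** *For any knots, $Q_{0n}\ne0$. If $|y|=(n-1)\pi+\theta$ with $\theta\ge0$, then for $a,b\ge0$,*
$$V(a^2\delta_0,0,\dots,0,b^2\delta_y)=Q_{00}a^2+Q_{nn}b^2-2|Q_{0n}|\,ab\cos\left(\theta\wedge\tfrac\pi2\right).$$
*For constant spacing $h$, we have $|Q_{0n}|\ge h^{-3}(2-\sqrt3)^{n-1}$.*

*Proof.* See Appendix D.1. ∎

The two masses thus interact at distances arbitrarily close to $(n-\frac12)\pi$, so the threshold in Theorem 4 is sharp for every choice of knots. With constant spacing, $a=b=1$ and $\theta=0$, we get $\Delta\ge h^{-3}M(2-\sqrt3)^{D/\pi}$ for every $n$. The decay rate is therefore sharp as well.

### 4.2 A Long Flight

The particle that links the two masses above crosses the vertex at every interior knot. The next example does not touch the vertex.

**Theorem 5.** *For every $\Lambda<5\pi/2$, there are four knots and four nonzero Dirac masses with the following property. All their $P$-splines describe the same curve of measures $r(t)^2\delta_{x(t)}$, where $r>0$ on $I$ and $|x(t_2)-x(t_1)|>\Lambda$.*

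*Proof.* See Appendix D.2. ∎

When $\Lambda\ge\pi/2$, the WFR geodesic from $\mu_1$ to $\mu_2$ transports nothing, while the spline transports the entire particle. A method that chains pairwise WFR couplings cannot recover this trajectory.

## Appendix A. Proof of existence

**Lemma 2.** *Let $z^\nu\in\Omega$ have bounded action, and suppose $z^\nu(t_j)\to\xi_j$ for each $j$. Then there is $z\in\Omega$ with $z(t_j)=\xi_j$ for each $j$ and $\mathcal A(z)\le\liminf\mathcal A(z^\nu)$. If $z^\nu$ converges uniformly, $z$ can be taken to be its limit.*

*If this $z$ has no rest point and $r(t_0)r(t_n)>0$, then along a subsequence the same holds for $z^\nu$, and $s^\nu(t_n)-s^\nu(t_0)\to s(t_n)-s(t_0)$.*

*Proof.* Pass to a subsequence realizing the lower limit. By Lemma 1 and the bounds at the knots, the straightenings $\gamma^\nu$ are bounded in $H^2$. We may assume that they converge in $C^1$ to some $\gamma$. Put $r=|\gamma|$ and $\sigma=|\dot\gamma|$.

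Consider an interior zero $\tau$ of $r$ with $\sigma(\tau)>0$, and let $K=[\tau-\delta,\tau+\delta]$. Below, $o(1)$ refers to $\nu\to\infty$ followed by $\delta\to0$. For small $\delta$ and large $\nu$, the function $\operatorname{Re}(\gamma^\nu\overline{\dot\gamma(\tau)})$ has derivative bounded below by a positive constant on $K$. It therefore has a single, simple zero there, so $s^\nu$ increases by at most $2\pi$ on $K$. Comparing the values $\gamma^\nu(\tau\pm\delta)$ shows that the increase is $\pi+o(1)$.

We claim that also
$$|x^\nu(\tau+\delta)-x^\nu(\tau-\delta)|=\pi+o(1). \tag{5}$$
If $z^\nu$ has a crossing in $K$, its jump accounts for all but $o(1)$ of the length, and (5) follows. Otherwise, let $\tau_\nu$ minimize $r^\nu$ on $K$. The curves $\gamma^\nu$ are uniformly bi-Lipschitz on $K$, so $r^\nu(t)$ is comparable to $r^\nu(\tau_\nu)+|t-\tau_\nu|$. By (1) and the Cauchy-Schwarz inequality,
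$$|\ell^\nu(t)-\ell^\nu(\tau_\nu)|\le C\,r^\nu(t)\,|t-\tau_\nu|^{1/2}.$$
Consequently
$$\int_K\left|\dot x^\nu-\frac{\ell^\nu(\tau_\nu)}{(r^\nu)^2}\right|dt\le C\int_K|t-\tau_\nu|^{-1/2}dt=O(\sqrt\delta).$$
Up to this error, $\dot x^\nu$ has a fixed direction. Displacement and length therefore differ by $O(\sqrt\delta)$, which proves (5).

Now let $J$ be a component of $I\setminus\{r=\sigma=0\}$ that contains a knot where $r>0$. In the uniformly convergent case, take every component. On compact subsets of $J\cap\{r>0\}$, the functions $r^\nu$ are bounded in $H^2$, and $\dot x^\nu$ is bounded in $H^1$ by (1). The positions $x^\nu$ are bounded there too, because they converge at one time and the lengths across the zeros of $r$ are bounded. A diagonal subsequence converges weakly in $H^2_{\rm loc}$ to some $x$.

Set $z=(x,r)$ on the chosen components and $z=\mathfrak o$ elsewhere. The two components of the acceleration in (1) converge weakly in $L^2_{\rm loc}$, which gives (V1) and the bound on the action. Property (V2) follows from the continuity of $\sigma$, and (V3) follows from (5). Lengths converge away from the zeros of $r$, and each neighborhood $K$ contributes $\pi+o(1)$. This proves the last assertion. ∎

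*Proof of Theorem 2.* Lemma 2 shows that $\mathcal A$ is lower semicontinuous. We next approximate a given $z\in\Omega$ uniformly by paths that avoid $\mathfrak o$, with action at most $\mathcal A(z)+o(1)$.

*Rest points.* Since $r$ is Lipschitz, we may keep finitely many of the maximal intervals without rest points and replace $z$ by $\mathfrak o$ elsewhere. Suppose that one of them ends at a rest point $\tau$; left endpoints are treated symmetrically. Choose $a<\tau$ close to $\tau$ with $r(a)>0$. On $[a,\tau]$, replace $\gamma$ by the cubic with the same endpoint values and slopes. This does not increase its energy.

At an arbitrarily small cost, use instead the cubic $H$ that comes to rest at a slightly earlier time $\tau'$. Let $\psi$ be the cubic that rises from $0$ to $1$ on $[a,\tau']$ with zero endpoint slopes. The curve $-H/\psi$ has measure zero in $\mathbb C$, so $H+w\psi$ has no zeros for almost every $w\in\mathbb C$. Take such a $w$ small, and lift along the direction of $\dot x(a)$ (any direction if this vector vanishes). The lifted path ends with radius $|w|$ and zero velocity. The remaining time gaps can then be filled by paths with small positive radius and arbitrarily small action.

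*Crossings.* Finitely many crossings remain. Near one of them, write $\gamma(t)=\dot\gamma(\tau)(t-\tau)+R(t)$. Multiply $R$ by a rescaled smooth cutoff that is $0$ for $|t-\tau|\le\delta$ and $1$ for $|t-\tau|\ge2\delta$. As $\delta\to0$, this changes $\gamma$ by $o(1)$ in $H^2$, and $\gamma/(t-\tau)$ by $o(1)$ uniformly.

Lift the two transition pieces along the directions of $\dot x(\tau\pm2\delta)$. Add a small normal bump to the middle piece so that it misses the origin, and lift it so that it follows the direction of the jump. We have $\dot x=0$ at $\tau\pm\delta$, so the pieces fit together once the later part of the path is translated by $o(1)$. A crossing at an endpoint of $I$ needs only half of this construction. This proves the first statement.

*Minimizers.* For $\xi=((x_j,r_j))_j\in\mathfrak C^{n+1}$, let
$$c(\xi)=\inf\{\mathcal A(z): z(t_j)=\xi_j\text{ for all }j\}.$$
By Lemma 2, $c$ is lower semicontinuous, and the infimum is attained when it is finite. Call a finite measure $\Pi$ on $\mathfrak C^{n+1}$ a *plan* if $\int r_j^2\delta_{x_j}\,d\Pi=\mu_j$ for all $j$. Using separate particles for each knot gives a plan of cost
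$$\int c\,d\Pi=\sum_jQ_{jj}\,\mu_j(\mathbb R^d). \tag{6}$$

We now normalize as in Liero et al. (2018). The cost and the constraints are $2$-homogeneous in the radii, so we may restrict to plans on $\{\sum_j r_j^2=1\}$. These all have the same mass. For compact $K\subset\mathbb R^d$ they satisfy
$$\Pi(r_j>\varepsilon,\ x_j\notin K)\le\varepsilon^{-2}\mu_j(\mathbb R^d\setminus K),$$
so they form a tight family. The constraints are weakly closed, and an optimal plan therefore exists.

The paths with $\mathcal A(z)=c((z(t_j))_j)<\infty$ form a Borel subset of $C(I;\mathfrak C)$. By the Jankov-von Neumann theorem (Kechris, 1995, Theorem 18.1), evaluation at the knots, restricted to this set, has a universally measurable right inverse on $\{c<\infty\}$. Pushing the optimal plan forward by it gives a minimizer of (2), and $V=\min_\Pi\int c\,d\Pi$. ∎

## Appendix B. Proof of the range bound

We begin with the scalar inequality.

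**Lemma 3.** *Let $f\in H^2(0,1)$ be real and not identically zero, with $f(0)=f(b)=0$ for some $0<b<1$.*

1. *If $f(1)=0$, then $\int_0^1\ddot f^2>4\dot f(0)^2+4\dot f(1)^2$.*
2. *In all cases, $\int_0^1\ddot f^2>3\dot f(0)^2+3f(1)^2$.*

*Proof.* Let $p,w,q$ be the slopes at $0,b,1$, and let $b'=1-b$. Cubics minimize the energy for given endpoint values and slopes, so $\int_0^b\ddot f^2\ge\frac4b(p^2+pw+w^2)$.

In the first case we also have $\int_b^1\ddot f^2\ge\frac4{b'}(w^2+wq+q^2)$. Adding and completing squares,
$$\frac14\int_0^1\ddot f^2-p^2-q^2\ge\frac{b'}b\left(p+\frac w{2b'}\right)^2+\frac b{b'}\left(q+\frac w{2b}\right)^2+\frac{w^2}{2bb'}.$$
The right side is positive unless $p=w=q=0$. In that event the claim is just $\int\ddot f^2>0$, which holds because $f$ is nonzero and has two zeros.

For the second claim, put $F=f(1)$. Taylor's formula and the Cauchy-Schwarz inequality give $\int_b^1\ddot f^2\ge3(F-b'w)^2/b'^3$. Hence
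$$\int_0^1\ddot f^2-3p^2\ge\frac{4-3b}b\left(p+\frac{2w}{4-3b}\right)^2+\frac{12\,b'w^2}{b(4-3b)}+\frac{3(F-b'w)^2}{b'^3}.$$
The minimum over $w$ of the last two terms is $12F^2/(b'(1+b')^2)$, which exceeds $3F^2$ if $F\neq0$. If $F=0$, the right side is positive unless $p=w=0$, and we conclude as before. ∎

Fix a flight $(j,k)$ of a path $z$. The *data* of a function at $t_j$ or $t_k$ are its value and slope, except at $t_0$ and $t_n$, where they are its value alone. A *splitting* of $\gamma$ is a pair $\gamma_\pm\in H^2(t_j,t_k)$ such that:

- both functions vanish at the knots strictly between $t_j$ and $t_k$;
- $\gamma_-$ has the data of $\gamma$ at $t_j$ and zero data at $t_k$;
- $\gamma_+$ has zero data at $t_j$ and the data of $\gamma$ at $t_k$.

We use the same term for real functions.

**Lemma 4.** *Given a splitting, there are $z_\pm\in\Omega$ with the following properties. The path $z_-$ equals $z$ on $[t_0,t_j]$ and equals $\mathfrak o$ at all later knots. The path $z_+$ equals $z$ on $[t_k,t_n]$ and equals $\mathfrak o$ at all earlier knots. Moreover,*
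$$\mathcal A(z_-)+\mathcal A(z_+)-\mathcal A(z)\le\int_{t_j}^{t_k}\left(|\ddot\gamma_-|^2+|\ddot\gamma_+|^2-|\ddot\gamma|^2\right)dt. \tag{7}$$

*Proof.* Replace $\gamma_\pm$ by the cubic splines that minimize the energy under the same conditions. Lift $\gamma_-$ from $x(t_j)$ along the direction of $\dot x(t_j)$, or along any direction if this vector vanishes. If $j>0$, the formula $\dot\gamma=(\dot r+ir|\dot x|)e^{is}$ shows that the lift has the same velocity as $z$ at $t_j$. If $k<n$, the lift has a rest point at $t_k$ and can be continued by $\mathfrak o$. This defines $z_-$, and $z_+$ is defined symmetrically. Lemma 1 gives (7). ∎

**Lemma 5.** *If a flight of a path in $\Omega$ is longer than (4), it has a splitting for which the right side of (7) is negative.*

*Proof.* Let $N=k-j+2-\chi$, so that the length exceeds $(N-\frac12)\pi$. The flight has finitely many crossings. We can therefore choose $\varphi$ with
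$$s(t_j)<\varphi<\varphi+(N-\tfrac12)\pi<s(t_k),$$
such that no one-sided limit of $s$ at a crossing lies in $\varphi+\frac\pi2\mathbb Z$. Write $e^{-i\varphi}\gamma=g+if$, so that $f=r\sin(s-\varphi)$ and $g=r\cos(s-\varphi)$. The energy of $\gamma$ is the sum of the energies of $f$ and $g$. It suffices to split each of them with a strict decrease in energy.

The interval $(s(t_j),s(t_k))$ contains at least $N$ levels from $\varphi+\pi\mathbb Z$, and at least $N$ from $\varphi+\frac\pi2+\pi\mathbb Z$. The argument is thus the same for $f$ and $g$, and we give it for $f$.

For each level of $\varphi+\pi\mathbb Z$ in this interval, choose a time at which $s$ attains it or jumps over it. Each jump contains exactly one level. The chosen times are therefore distinct, and they form a set $Z\subset(t_j,t_k)$ of at least $N$ zeros of $f$. This set contains every crossing, and in particular the $k-j-1$ intermediate knots. Between consecutive points of $Z$, the function $s$ takes values strictly between two levels, so $f$ does not vanish identically there.

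Call a point of $Z$ *free* if it is not a knot. There are at least $3-\chi$ free points.

*Case 1: some free point $b$ is neither first nor last in $Z$.* Let $a<b<a'$ be consecutive in $Z$, and let $T=a'-a$. There is no knot in $(a,a')$. Let $f_-$ equal $f$ up to $a$ and vanish after $a'$, and join these parts by a cubic so that $f_-$ is $C^1$. Define $f_+$ symmetrically. The two cubics have energies $4\dot f(a)^2/T$ and $4\dot f(a')^2/T$. By the first part of Lemma 3, their sum is less than $\int_a^{a'}\ddot f^2$.

*Case 2: every free point is first or last in $Z$.* Then $\chi\ge1$, and if $\chi=1$ both extreme points are free. After reversing time if necessary, we may assume that $k=n$ and that the last point $b$ of $Z$ is free. It has a predecessor $a\in Z$; when $\chi=2$ this uses $n\ge2$. There is no knot in $(a,t_n)$. Let $T=t_n-a$.

Let $f_-=f$ and $f_+=0$ up to $a$. Continue both in a $C^1$ manner by cubics with zero second derivative at $t_n$, ending at $f_-(t_n)=0$ and $f_+(t_n)=f(t_n)$. These cubics have energies $3\dot f(a)^2/T$ and $3f(t_n)^2/T^3$. By the second part of Lemma 3, their sum is less than $\int_a^{t_n}\ddot f^2$. ∎

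*Proof of Theorem 3.* Let $\Pi$ be the image of $P$ under evaluation at the knots. By Appendix A, $\Pi$ is an optimal plan, and $\mathcal A(z)=c(\xi)$ for almost every path $z$ with knot values $\xi$.

Let $\xi^{\le j}$ and $\xi^{>j}$ be obtained by keeping the indicated entries of $\xi$ and replacing the others by $\mathfrak o$. For each $j$,
$$c(\xi)\le c(\xi^{\le j})+c(\xi^{>j})\qquad\Pi\text{-almost everywhere}.$$
Otherwise we could replace the part of $\Pi$ where this fails by the sum of its images under the two maps, and obtain a cheaper plan. By Lemmas 4 and 5, a flight $(j,k)$ longer than (4) violates this inequality. The final statement of the theorem follows from $k-j\le n-2+\chi$. ∎

## Appendix C. Proof of decoupling

*Proof of Theorem 4.* Let $P$ be a spline for $\boldsymbol\mu'+\boldsymbol\mu''$. For almost every path, each knot value other than $\mathfrak o$ lies over $S'$ or over $S''$. Group these values, in time order, into maximal runs lying over the same set. Complete each run by copies of $\mathfrak o$ to obtain points $\xi^{(1)},\xi^{(2)},\dots$ of $\mathfrak C^{n+1}$. The runs over $S'$ form a plan for $\boldsymbol\mu'$, and the others form a plan for $\boldsymbol\mu''$. Hence
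$$\Delta\le\int\Big(\sum_q c(\xi^{(q)})-\mathcal A(z)\Big)dP(z). \tag{8}$$

Two successive runs are separated either by a rest point, where cutting is free, or by a flight of length at least $D$. If $D>(n-\frac12)\pi$, Theorem 3 excludes such flights, and $\Delta=0$.

For the second statement, rescale time so that $h=1$. Put $\rho=2-\sqrt3$, which satisfies $4-\rho=1/\rho$. By Theorem 3, a flight between two runs spans $m\ge D/\pi-\frac32$ intervals. Translate it to $[0,m]$, and split it by the cubic splines $\gamma_\pm$ with values and slopes prescribed at both ends. Then $\gamma_-+\gamma_+$ has the least energy among curves with the knot values and endpoint slopes of $\gamma$. The right side of (7) is therefore at most $2\left|\int\ddot\gamma_-\overline{\ddot\gamma_+}\right|$.

Suppose that $m\ge2$, and let $w_l=\dot\gamma_-(l)$. The spline equations are
$$w_0+4w_1+w_2=-3\gamma(0),\qquad w_{l-1}+4w_l+w_{l+1}=0\quad(2\le l<m),\qquad w_m=0.$$
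Downward induction gives $|w_l|\le\rho|w_{l-1}|$ for $l\ge2$, and then $|w_1|\le\rho(|w_0|+3|\gamma(0)|)$. Integration by parts gives
$$\int_0^m\ddot\gamma_-\overline{\ddot\gamma_+}\,dt=w_{m-1}\left(2\,\overline{\dot\gamma(m)}-6\,\overline{\gamma(m)}\right).$$
The cut thus costs at most $C\rho^m$ times the sum of $r^2+\sigma^2$ at its two endpoints. The same bound is immediate for $m=1$.

Different flights do not overlap, so the cuts can be made one after another. Each knot is an endpoint of at most two flights. The integrand in (8) is therefore at most
$$C\rho^{D/\pi}\sum_j\left(r(t_j)^2+\sigma(t_j)^2\right).$$
Taylor's formula for $\gamma$ on each unit interval gives $\sum_j\sigma(t_j)^2\le C\left(\sum_jr(t_j)^2+\mathcal A(z)\right)$. Finally, $Q_{jj}\le24$, by comparison with the piecewise cubic that has the knot values of $L_j$ and zero slopes. Thus $\int\mathcal A\,dP\le24M$ by (6), and integrating proves the claim. ∎

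## Appendix D. Computation of the examples

### D.1 Two distant masses

*Proof of Proposition 1.* We first recall the classical sign pattern of $L_0$. Put $h_l=t_{l+1}-t_l$ and $w_l=\dot L_0(t_l)$. The spline equations give $w_{n-1}+2w_n=0$ and
$$h_lw_{l-1}+2(h_{l-1}+h_l)w_l+h_{l-1}w_{l+1}=0\qquad(2\le l<n).$$
If $w_n=0$, then $L_0$ vanishes after $t_1$ and is a multiple of $(t_1-t)^3$ before it. This contradicts $L_0(t_0)=1$ and $\ddot L_0(t_0)=0$. By downward induction, $w_1,\dots,w_n$ are therefore nonzero and alternate in sign, with $|w_{l-1}|\ge2|w_l|$ for $l\ge2$. It follows that the only zeros of $L_0$ in $[t_1,t_n]$ are the knots, and that they are simple.

On $(t_0,t_1]$, the second derivative of $L_0$ has the sign of $-w_1$. Since $L_0(t_0)>0$, this forces $w_1<0$ and $L_0>0$ on $[t_0,t_1)$. So $L_0$ has sign $(-1)^l$ on $(t_l,t_{l+1})$, and symmetrically $L_n$ has sign $(-1)^{n-1-l}$ there. Integration by parts gives
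$$Q_{0n}=-L_0'''(t_n)=-3w_{n-1}/h_{n-1}^2,$$
which is nonzero and has sign $(-1)^n$.

For unit spacing, the equations at $t_0$ and $t_1$ give $7w_1+2w_2=-3$, so $|w_1|\ge3/7$. Downward induction gives $|w_{l+1}|\ge\rho|w_l|$ for $l\ge1$, with $\rho=2-\sqrt3$. Hence $|Q_{0n}|\ge\frac97\rho^{n-2}\ge\rho^{n-1}$. Rescaling time gives the factor $h^{-3}$.

*Lower bound.* We claim that every $z\in\Omega$ with knot values $(0,A),\mathfrak o,\dots,\mathfrak o,(y,B)$ satisfies
$$\mathcal A(z)\ge Q_{00}A^2+Q_{nn}B^2-2|Q_{0n}|AB\cos\left(\theta\wedge\tfrac\pi2\right). \tag{9}$$
If $AB=0$ or $z$ has a rest point, then $\mathcal A(z)\ge Q_{00}A^2+Q_{nn}B^2$. Otherwise $(0,n)$ is a flight, of length $(n-1)\pi+\theta'$ for some $\theta'\ge\theta$. If $\theta'>\pi/2$, Lemmas 4 and 5 give the same bound. If $\theta'\le\pi/2$, then (3) gives
$$\mathcal A(z)\ge Q_{00}A^2+Q_{nn}B^2-2|Q_{0n}|AB\cos\theta'.$$
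This proves (9). It also shows that when $AB>0$ and $\theta<\pi/2$, equality in (9) requires that $z$ have no rest point and have length $|y|$. Integrating (9) and using $\int AB\,dP\le ab$ gives the lower bound on $V$.

*Upper bound.* If $\theta\ge\pi/2$ or $ab=0$, use separate particles. Otherwise consider $\zeta=aL_0+be^{i|y|}L_n$. On $(t_l,t_{l+1})$,
$$\zeta=(-1)^l|\zeta|e^{i\phi},\qquad\phi=\arg\left(a|L_0|+be^{i\theta}|L_n|\right)\in[0,\theta]. \tag{10}$$
The zeros of $L_0$ and $L_n$ are simple, so $\phi$ extends continuously to $I$, with $\phi(t_0)=0$ and $\phi(t_n)=\theta$. The lift of $\zeta$ along $y/|y|$ therefore runs from $(0,a)$ to $(y,b)$, and it has the stated action. ∎

### D.2 A long flight

*Proof of Theorem 5.* We perturb the previous example by placing small masses at the two middle knots. Fix $0<\eta<\pi/8$ with $5\pi/2-3\eta>\Lambda$, and put $\theta=\pi/2-\eta$. Take the knots $(-h,0,1,1+h)$, a unit vector $u$, and the data $\mu_j=r_j^2\delta_{x_ju}$, where
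$$(x_j)_j=(0,\ \eta,\ 2\pi+\theta-\eta,\ 2\pi+\theta),\qquad(r_j)_j=(1,\varepsilon,\varepsilon,1).$$
Thus $x_2-x_1=5\pi/2-3\eta$. We choose first $h$ and then $\varepsilon$.

*Step 1: choice of $h$.* Let $\phi$ be as in (10), with $a=b=1$ and $|y|=x_3$. The spline equations and symmetry give
$$\frac{|\dot L_3(t_1)|}{|\dot L_0(t_1)|}=\frac{|\dot L_0(t_2)|}{|\dot L_0(t_1)|}=\frac{2h}{3+4h}.$$
Hence $\phi(t_1)=\theta-\phi(t_2)\to0$ as $h\to0$.

The natural spline with real knot values $y_j$ has energy $v^\top G^{-1}v$. Here $v$ lists the two changes of slope of the piecewise linear interpolant, and
$$G=\frac16\begin{pmatrix}2+2h&1\\1&2+2h\end{pmatrix}.$$
So $h^2Q$ tends to the matrix of the form $4(p^2+pq+q^2)$, where $p=y_1-y_0$ and $q=y_3-y_2$. In particular, $h^2Q_{01}\to-4$ and $h^2Q_{13}\to2$. We fix $h$ so small that
$$\phi(t_1)<\eta\qquad\text{and}\qquad\kappa:=-Q_{01}\cos\eta-Q_{13}\cos(\theta-\eta)>0.$$

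*Step 2: the candidate.* Let $\zeta_\varepsilon=\sum_jr_je^{ix_j}L_j$. By (10), $e^{-i\phi}\zeta_0$ is real, with signs $+,-,+$ on the three knot intervals. The imaginary part of $e^{-i\phi}\zeta_\varepsilon$ is $\varepsilon$ times a fixed continuous function. That function equals $\sin(\eta-\phi(t_1))>0$ at $t_1$, and takes the opposite value at $t_2$.

For small $\varepsilon$, the curve $e^{-i\phi}\zeta_\varepsilon$ therefore passes above the origin near $t_1$, passes below it near $t_2$, and never vanishes. The continuous argument of $\zeta_\varepsilon$ that starts at $0$ thus equals $x_j$ at $t_j$. So the lift $z_\varepsilon$ of $\zeta_\varepsilon$ along $u$ avoids the vertex and interpolates the data.

*Step 3: a quadratic inequality.* For $a\in[0,\infty)^4$ and $\alpha\in\mathbb R^4$, define
$$F(a,\alpha)=\sum_{j,k}Q_{jk}r_jr_ka_ja_k\cos(\alpha_j-\alpha_k).$$
Put $\omega_{jk}=-Q_{jk}r_jr_k\cos(x_j-x_k)$ and $\lambda_j=-\sum_k\omega_{jk}$. Then $\mathcal A(z_\varepsilon)=\sum_j\lambda_j$ and, writing $\mathbf x=(x_j)_j$,
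$$F(a,\mathbf x)-\sum_j\lambda_ja_j^2=\sum_{j<k}\omega_{jk}(a_j-a_k)^2. \tag{11}$$

We have $\omega_{03}=|Q_{03}|\cos\theta>0$, and the other weights in (11) are $O(\varepsilon)$. More precisely,
$$\omega_{01}+\omega_{13}=\omega_{02}+\omega_{23}=\kappa\varepsilon,\qquad\omega_{12}=O(\varepsilon^2).$$
In the variables $a_0-a_3$, $\sqrt\varepsilon(a_1-a_0)$ and $\sqrt\varepsilon(a_2-a_3)$, the matrix of (11) tends to $\operatorname{diag}(\omega_{03},\kappa,\kappa)$. For small $\varepsilon$, (11) is therefore positive unless all $a_j$ are equal. We also record that
$$\lambda_0=\lambda_3=Q_{00}-|Q_{03}|\cos\theta+O(\varepsilon),\qquad\lambda_1=\lambda_2=-\kappa\varepsilon+O(\varepsilon^2). \tag{12}$$

*Step 4: comparison with all paths.* We claim that for small $\varepsilon$, every $z\in\Omega$ with $z(t_j)=(x_ju,a_jr_j)$ for all $j$ satisfies
$$\mathcal A(z)\ge\sum_j\lambda_ja_j^2, \tag{13}$$
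with equality only if $z$ is $z_\varepsilon$ with its radius multiplied by a constant, possibly zero.

Suppose instead that there are counterexamples $z^\varepsilon$ along a sequence $\varepsilon\to0$. If $a_0=a_3=0$, then (12) forces $a=0$ and $\mathcal A(z^\varepsilon)=0$. In that case $z^\varepsilon\equiv\mathfrak o$, which is not a counterexample. We may thus normalize $a_0^2+a_3^2=2$. By (12), the actions are bounded, and the radii $\varepsilon a_1$ and $\varepsilon a_2$ are $O(\sqrt\varepsilon)$.

Along a subsequence, Lemma 2 yields a path with knot values $(0,A),\mathfrak o,\mathfrak o,(x_3u,B)$, where $A^2+B^2=2$. Its action is at most $2Q_{00}-2|Q_{03}|\cos\theta$. By (9) and its equality case, $A=B=1$, and this path has no rest point and has length $x_3$. By the last part of Lemma 2, along a further subsequence $z^\varepsilon$ has no rest point and its length tends to $x_3$.

Normalize $s^\varepsilon(t_0)=0$. Put $\beta_j=s^\varepsilon(t_j)-x_j$ if $a_j>0$, and $\beta_j=0$ otherwise. Length dominates distance, so $0=\beta_0\le\beta_j\le\beta_3$, and $\beta_3\to0$. By (3),
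$$
\begin{aligned}
\mathcal A(z^\varepsilon)&\ge F(a,\mathbf x+\beta)\\
&\ge F(a,\mathbf x)+2|Q_{03}|a_0a_3\left(\cos\theta-\cos(\theta+\beta_3)\right)-C\sqrt\varepsilon\,\beta_3\\
&=F(a,\mathbf x)+\left(2|Q_{03}|\sin\theta+o(1)\right)\beta_3.
\end{aligned}
$$
Since $\mathcal A(z^\varepsilon)\le\sum_j\lambda_ja_j^2$, Step 3 now forces all $a_j$ to equal $1$, $\beta_3$ to vanish, and equality to hold in (3). The straightening of $z^\varepsilon$ is then $\zeta_\varepsilon$. Its length equals the distance between its endpoints, so its position moves monotonically along the segment joining them. Hence $z^\varepsilon=z_\varepsilon$, a contradiction.

*Step 5: conclusion.* Any admissible $P$ of finite cost is concentrated on paths as in Step 4, and satisfies $\int a_j^2\,dP=1$ for each $j$. Integrating (13) gives $\int\mathcal A\,dP\ge\mathcal A(z_\varepsilon)$. Equality holds only if almost every path is a radial multiple of $z_\varepsilon$, and then $P$ describes the same curve of measures as $z_\varepsilon$. ∎
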